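\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\dom}{\operatorname{dom}}

\title{An Exact Test of Risk Neutrality for the Bids\\ of Radial Demand Response Aggregators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which responses to price risk can be produced by risk-neutral demand with convex physical costs. Prices are bounded and stagewise independent, and the demand is an aggregator of storage-like devices on a radial network whose line limits apply only in the current stage. We prove that a continuous, nonincreasing current-stage bid curve is a uniform limit of the bids of such aggregators if and only if its increase between any two forecasts is at most the value of an explicit optimal stopping problem. Otherwise the least approximation error is half the largest violation. For prudent devices the same holds with threshold stopping rules. As a consequence, a quadratic consumer with a nested CVaR objective and a large inflexible load can be imitated exactly when its one-stage rebound fraction is at most the tail probability. For lossless devices and identically distributed prices, the continuous flat bids reached as the horizon grows are exactly the monotone, cash-subadditive risk measures, and prudent devices reach exactly the risk-averse ones.
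\end{abstract}

\section{Introduction}
Batteries, electric vehicles and thermostats that face real-time prices buy energy ahead of need, and they often pay more for it when a price spike becomes possible. Such behavior is usually modeled as a preference, by adding a term such as conditional value-at-risk (CVaR) to the objective. Its interpretation matters in practice. A tariff designer needs to know whether customers dislike risk, and a market monitor needs to know whether a high bid can be an opportunity cost~\cite{udell}.

Chen and Xu~\cite{chen} proposed a different explanation. They showed that a risk-neutral device with a superquadratic state cost prepares for a single skewed price event, and they suggested that the usual risk-averse formulations approximate this kind of physical structure. Their result gives the direction of the response. It does not say which risk-averse formulations can be recovered from physical costs, or what evidence could refute the physical explanation. Since costs are private and may have any convex shape, it is not clear that any evidence could.

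This leads to the question of this paper: \emph{which bidding behaviors under price risk can risk-neutral demand produce?}

\subsection{Summary of contributions and implications}
We answer the question at every horizon for aggregators of convex devices on a radial network. Prices are bounded and stagewise independent, and only the current stage may be congested. The behavior we characterize is the current bid curve as a function of the price forecast. The underlying fact is that an extra unit of stored energy can be used only once, at a time chosen without foresight. This gives an inequality between the bids under any two forecasts, and we prove that there is no other restriction.

Our contributions are the following.
\begin{itemize}
\item \textbf{A complete characterization.} Every risk-neutral bid obeys a stopping inequality that involves no cost function (Theorem~\ref{thm:nec}). Every continuous, nonincreasing curve that obeys it is a uniform limit of risk-neutral bids (Theorem~\ref{thm:main}). For finitely many observations with finitely supported forecasts, this is an exact pairwise test (Corollary~\ref{cor:data}).
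\item \textbf{Sharp thresholds for standard formulations.} We decide when a quadratic consumer with a nested spectral risk measure and a large inflexible load can be imitated (Corollary~\ref{cor:lq}). For lossless devices and identically distributed prices, we compute the least error for a mean--CVaR bid at each horizon (Corollary~\ref{cor:cvar}).
\item \textbf{An equivalence between prudence and risk aversion.} In that lossless, identically distributed setting, the continuous flat bids reached over long horizons are the monotone, cash-subadditive risk measures. Those reached by prudent devices are the ones that never fall under a mean-preserving spread (Theorem~\ref{thm:long}).
\end{itemize}
The results have two practical uses.
\begin{itemize}
\item \textbf{For operators and monitors.} A bid that violates the inequality cannot be explained by any convex costs in this model. A bid that satisfies it is not by itself evidence of risk aversion.
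\item \textbf{For modelers.} The thresholds say when a CVaR term can stand in for unmodeled physical constraints in a bidding model.
\end{itemize}
Section~2 reviews earlier work and Section~3 sets up the model. Section~4 derives the inequality and Section~5 gives the converse. Section~6 works through examples, and Section~7 concludes. Proofs are in the appendices.

\section{Background and literature review}
\subsection{Prudence and storage bids}
Prudence, or convex marginal utility, is the classical source of precautionary saving~\cite{kimball}. A borrowing constraint has a similar effect, which propagates to earlier periods~\cite{carroll}. Chen and Xu~\cite{chen} brought prudence to demand response. Qin, Lestas and Xu~\cite{qin} bound the level of competitive storage bids under price uncertainty. Yinjun-Wang and Udell~\cite{udell} study how uncertainty and a mean--CVaR objective shape battery bids. These papers start from a device and derive its behavior. We start from a behavior and ask whether any devices produce it. We know of no earlier characterization of this kind.

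\subsection{Induced risk attitudes and revealed preference}
It has long been known that unobserved decisions change apparent risk attitudes~\cite{spence,machina}. The closest converse result is that of Curello, Sinander and Whitmeyer~\cite{curello}: in static expected utility, any decrease of risk aversion can be explained by an outside option. Our finite test follows the tradition of Afriat~\cite{afriat}. Scellier and Mishra~\cite{scellier} prove a related universality theorem for electrical circuits that contain amplifiers. Our networks cannot amplify, which is why a testable restriction remains.

\subsection{Risk measures, stopping and max--min representations}
We use spectral~\cite{acerbi}, shortfall~\cite{follmer}, nested~\cite{rusz} and cash-subadditive~\cite{elkaroui} risk measures. Several ideas in the proofs are known. Marginal values are linked to optimal stopping in singular control~\cite{karatzas} and in sequential assignment~\cite{derman}. Approximation by maxima of minima goes back to Stone~\cite{stone}. Akian, Gaubert and Hochart~\cite{akian} represent nonexpansive functions in this form. Mao and Wang~\cite{mao} and Jia, Xia and Zhao~\cite{jia} give such representations for risk-averse and for general monetary risk measures. What we add is the distance that physical demand respects at each horizon, together with devices that attain it.

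\section{Model and Preliminaries}
Stage $0$ is the present, with known price $\lambda_0$. The future prices $\lambda_1,\dots,\lambda_T$ are independent and, after normalization, lie in $[0,1]$. A \emph{forecast} $\Lambda=(\Lambda_1,\dots,\Lambda_T)$ lists their distributions, and $\Lambda_t^{-1}$ denotes the quantile function. The set of forecasts is compact in the metric $W(\Lambda,\Gamma)=\sum_t\int_0^1|\Lambda_t^{-1}-\Gamma_t^{-1}|\,du$.

As in~\cite{chen}, a device with a given initial state $x_{-1}$ solves
\begin{equation}
\min\ \E\sum_{t=0}^T\big[\lambda_tp_t+C_t(x_t)+G_t(p_t)\big]
\quad\text{s.t.}\quad x_t=Ax_{t-1}+p_t,
\end{equation}
where $p_t$ depends only on prices up to stage $t$. The retention factor $A\in(0,1]$ is fixed, and any terminal value is included in $C_T$. We write $f'_+$ and $f'_-$ for the one-sided derivatives of a convex function, taken to be $-\infty$ to the left of its domain and $+\infty$ to the right.

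\begin{definition}\emph{Devices and prudent devices.}
The costs $C_t,G_t$ are closed, proper and convex, and the value $+\infty$ represents a hard limit. We assume that a feasible schedule exists and that, for each $y$, $G_t(p)+C_t(y+p)$ grows faster than linearly in $|p|$. A device is \emph{prudent} if, for every $t\ge1$, the function $C'_{t+}$ is concave with values in $[-\infty,\infty)$ and $G'_{t-}$ is convex with values in $(-\infty,\infty]$.
\end{definition}

For smooth costs, prudence means $C_t'''\le0$ and $G_t'''\ge0$. The first is Kimball's condition for the utility $-C_t$, and the second allows quadratic action costs. The symmetric superquadratic state costs of~\cite{chen} satisfy the first condition on the deficit side only, so they belong to our general class. Remark~\ref{rem:barrier} shows that they can nevertheless replace the prudent devices in our construction.

\textbf{Stochastic dynamic programming reformulation.} With $V_T=0$,
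\begin{equation}
V_{t-1}(x)=\E_{\Lambda_t}\min_p\big\{\lambda_tp+G_t(p)+C_t(Ax+p)+V_t(Ax+p)\big\}.
\end{equation}
Apart from the payment $\lambda_0p$, buying $p$ now costs the device $G_0(p)+(C_0+V_0)(Ax_{-1}+p)$.

\begin{definition}\emph{Radial aggregator and its bid.}
An \emph{aggregator} is a finite rooted tree whose leaves are devices, all facing the same prices. Each node may carry a fixed stage-$0$ load of either sign. It may also carry a \emph{line cost}, which is a closed convex function of the net stage-$0$ flow into its subtree, such as a line limit. Some allocation must be feasible. Devices operate independently after stage $0$. The aggregator is \emph{prudent} if all its devices are. Let $K(P|\Lambda)$ be the least total expected cost when the net stage-$0$ purchase is $P$, excluding the payment $\lambda_0P$. The \emph{bid} is
\[
b(P|\Lambda)=-K'_+(P|\Lambda).
\]
\end{definition}

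The bid is nonincreasing in $P$. The purchase $P$ is optimal at the price $\lambda_0$ exactly when $b(P|\Lambda)\le\lambda_0\le b(P'|\Lambda)$ for all $P'<P$. A single device and a fleet of uncoupled devices are special cases.

\begin{definition}\emph{Stopping distances.}\label{def:d}
For forecasts $\Lambda,\Gamma$, let $Z_t=\Lambda_t^{-1}-\Gamma_t^{-1}$, and set
\begin{equation}\label{eq:delta}
\Delta_T=0,\qquad
\Delta_{t-1}=A\Big[\Delta_t+\max_B\int_B\big(Z_t(u)-\Delta_t\big)\,du\Big].
\end{equation}
We write $d(\Lambda,\Gamma)=\Delta_0$ when $B$ ranges over the Borel subsets of $(0,1)$. We write $d^\pr(\Lambda,\Gamma)=\Delta_0$ when $B$ ranges over the intervals $(u,1)$ with $0\le u\le1$.
\end{definition}

Unrolling the recursion gives
\begin{equation}\label{eq:stop}
\Delta_0=\max_{B_1,\dots,B_T}\E\big[A^\tau Z_\tau(U_\tau)\,\mathbf 1\{\tau\le T\}\big],
\qquad \tau=\inf\{t:U_t\in B_t\},
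\end{equation}
where the $U_t$ are independent and uniform on $(0,1)$. Thus $d$ is the value of watching the price difference between the two forecasts and collecting it at most once. For $d^\pr$, one must stop according to price thresholds. Both distances are asymmetric. By \eqref{eq:stop} they are continuous and satisfy $0\le d^\pr\le d\le W$.

\section{Limits of risk-neutral demand models}
We first bound the response of any risk-neutral aggregator to a change of forecast.

\begin{theorem}\emph{Stopping inequality.}\label{thm:nec}
For every aggregator, every $P$ and all forecasts $\Lambda,\Gamma$,
\begin{equation}\label{eq:ineq}
b(P|\Lambda)\le b(P|\Gamma)+d(\Lambda,\Gamma).
\end{equation}
For a prudent aggregator, the inequality holds with $d^\pr$ in place of $d$.
\end{theorem}

\begin{proof}[Sketch of the proof]
An extra unit of energy either displaces a purchase or stays in storage. Its value is therefore a nondecreasing, $1$-Lipschitz function of the price, and this function is convex for a prudent device. Comparing its expectations under the two forecasts gives one step of \eqref{eq:delta}. Pooling devices and adding line costs both preserve the bound. The full proof is in Appendix~A.
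\end{proof}

The bound does not depend on the size, number or costs of the devices. If one stage acquires a spike of probability $\epsilon$ and height $S$, the bid rises by at most $\epsilon S$. Physical costs can make demand ignore ordinary prices, but they cannot make it weight a scenario above its probability. The bound also covers devices whose retention factor is below $A$, so the choice $A=1$ requires no knowledge of leakage.

\section{Imitating risk-aware demand models}
We now prove the converse. Let $\mathcal L$ be a nonempty closed set of forecasts. A \emph{target} is a continuous function $\beta(P|\Lambda)$ on $[0,1]\times\mathcal L$ that is nonincreasing in $P$. It may come from any preference or bidding rule. Its \emph{imitation error} is
\[
e(\beta)=\inf_{\text{aggregators}}\ \sup_{P\in[0,1),\ \Lambda\in\mathcal L}\big|b(P|\Lambda)-\beta(P|\Lambda)\big|.
\]
We write $e^\pr(\beta)$ for the infimum over prudent aggregators. One aggregator must serve for all forecasts at once.

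\begin{theorem}\emph{Exact characterization at every horizon.}\label{thm:main}
For every $T\ge1$, every $A\in(0,1]$ and every target $\beta$,
\begin{equation}\label{eq:main}
e(\beta)=\frac12\max_{P\in[0,1],\ \Lambda,\Gamma\in\mathcal L}\big[\beta(P|\Lambda)-\beta(P|\Gamma)-d(\Lambda,\Gamma)\big].
\end{equation}
The same formula with $d^\pr$ gives $e^\pr(\beta)$. In particular, $\beta$ is a uniform limit of risk-neutral bids if and only if it satisfies the stopping inequality.
\end{theorem}

\begin{proof}[Sketch of the proof]
The lower bound follows from Theorem~\ref{thm:nec}. The upper bound has three steps.
\begin{itemize}
\item We build devices whose marginal value is constant over the states they can reach. Their dynamic program reduces to a scalar recursion with one free response function in each stage.
\item For two given forecasts, we choose these functions backward in time so that every step of \eqref{eq:delta} is attained.
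\item A feeder that forbids reverse flow takes the minimum of its devices' bids, and parallel feeders take the maximum. These operations join the two-forecast devices into one aggregator.
\end{itemize}
The full proof is in Appendix~B.
\end{proof}

\begin{remark}\emph{The devices needed.}\label{rem:barrier}
In the prudent case, the construction uses only batteries that cannot recharge after stage $0$ and have a linear discharge cost, of either sign, in each stage. Up to an arbitrarily small error, these can be replaced by the devices simulated in~\cite{chen}. That is, stages $1,\dots,T$ may have quadratic action costs and log-barrier state costs, provided their coefficients and upper and lower limits may depend on the stage.
\end{remark}

For finite data, no approximation is needed.

\begin{corollary}\emph{Finite test.}\label{cor:data}
Suppose the purchase $P^k$ is observed at the price $\lambda_0^k$ under a finitely supported forecast $\Lambda^k$, for $k=1,\dots,n$. Some aggregator makes every observed purchase optimal if and only if
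\begin{equation}\label{eq:test}
P^k>P^l\quad\Longrightarrow\quad\lambda_0^k-\lambda_0^l\le d(\Lambda^k,\Lambda^l).
\end{equation}
At most $n^3$ devices are needed. If the inequalities on the right are strict, every optimal purchase can be made unique. The same statements hold for prudent aggregators with $d^\pr$.
\end{corollary}

We next apply the theorem to standard risk-averse formulations. A \emph{spectral} risk measure is $\rho_\sigma(F)=\int_0^1\sigma(u)F^{-1}(u)\,du$, where $\sigma\ge0$ is bounded and nondecreasing with integral one. Let $\bar\sigma=\sigma(1-)$. The mean--CVaR measure $(1-\kappa)\E+\kappa\,\CVaR_\alpha$, with tail probability $\alpha\in(0,1)$ and weight $\kappa\in[0,1]$, has $\bar\sigma=1-\kappa+\kappa/\alpha$. A \emph{nested} objective evaluates total cost by applying $\rho_\sigma$ in the variable $\lambda_T$, then in $\lambda_{T-1}$, and so on.

\begin{corollary}\emph{Risk-averse quadratic demand.}\label{cor:lq}
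Consider a consumer with a nested spectral objective, initial state $x_{-1}=0$, and costs $C_t=a_{\rm c}x^2/2$ and $G_t=a_{\rm p}p^2/2$, where $a_{\rm c},a_{\rm p}>0$. The consumer also buys a sufficiently large inflexible load $D$ in each future stage. Let $\beta$ be its bid on the set of all forecasts, and define
\begin{equation}\label{eq:pi}
\pi_{T+1}=0,\qquad\frac{\pi_t}{1-\pi_t}=\frac{a_{\rm c}}{a_{\rm p}}+A^2\pi_{t+1}.
\end{equation}
If $\pi_1\bar\sigma\le1$, then $e(\beta)=e^\pr(\beta)=0$. If $\pi_1\bar\sigma>1$, then $e(\beta)>0$.
\end{corollary}

Here $\pi_1$ is the \emph{rebound fraction}: the reduction of the stage-$1$ purchase per unit of energy carried into that stage. For pure CVaR the condition is $\pi_1\le\alpha$. For this formulation, the suggestion of~\cite{chen} therefore holds for slow demand and fails for fast demand.

For the next two results, let $A=1$ and let $\mathcal L$ consist of the forecasts $(F,\dots,F)$. We consider flat targets $\beta(F)$, which do not depend on $P$, and write $e_T$ to show the horizon.

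\begin{corollary}\emph{The horizon needed for mean--CVaR.}\label{cor:cvar}
In this setting, for $\beta=(1-\kappa)\E+\kappa\,\CVaR_\alpha$,
\begin{equation}\label{eq:cvar}
e_T(\beta)=e_T^\pr(\beta)=\frac{1-\alpha}{2}\Big(\kappa-1+(1-\alpha)^{T-1}\Big)_+ .
\end{equation}
\end{corollary}

A real functional $\rho$ of the laws of bounded random variables is \emph{monotone} if $X\le Y$ implies $\rho(X)\le\rho(Y)$. It is \emph{cash-subadditive} if $\rho(X+c)\le\rho(X)+c$ for $c\ge0$. Every law-invariant monetary risk measure has both properties. It is \emph{risk-averse} if it is nondecreasing in the increasing convex order, that is, if it is monotone and never falls under a mean-preserving spread.

\begin{theorem}\emph{Long horizons.}\label{thm:long}
Let $A=1$, let prices be identically distributed, and let $\beta$ be a continuous function of the distribution $F$ on $[0,1]$.
\begin{enumerate}
\item[(a)] $e_T(\beta)\to0$ if and only if $\beta$ is the restriction of a monotone, cash-subadditive functional.
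\item[(b)] $e_T^\pr(\beta)\to0$ if and only if $\beta$ is the restriction of a risk-averse, cash-subadditive functional.
\item[(c)] Every $\beta$ in (a) is also a uniform limit, for $P\in[0,1)$, of the bids of uncoupled fleets with suitable horizons. If $\beta$ is spectral, a single device suffices.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of the proof]
As $T$ grows, each stopping distance increases to the least cash shift that makes one distribution dominate the other. Parts (a) and (b) then follow from Theorem~\ref{thm:main}. For (c), one device with a sequence of penalized storage ceilings replaces each feeder, by a law of large numbers. The full proof is in Appendix~D.
\end{proof}

Two further remarks, proved in Appendix~B, show the role of the assumptions.

\begin{remark}\emph{Dependent prices.}\label{rem:tree}
Fix a finite scenario tree, let a forecast assign a price to each node, and let device costs depend on the node. For general devices, Theorems~\ref{thm:nec} and~\ref{thm:main} then hold with $d(\lambda,\lambda')=\max_\tau\E[A^\tau(\lambda_\tau-\lambda'_\tau)\mathbf 1\{\tau\le T\}]$, where $\tau\ge1$ ranges over stopping times.
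\end{remark}

\begin{remark}\emph{The tree structure cannot be dropped.}\label{rem:mesh}
If stage-$0$ limits may be placed on overlapping groups of devices, every target has imitation error zero. Risk neutrality then places no restriction on the continuous response of bids to forecasts.
\end{remark}

\section{Case Study}
All numbers in this section come from closed-form expressions with $A=1$.

\subsection{An illustrative example}
Let $T=1$. A battery with discharge cost $k$, which also receives a benefit $\alpha k$ per unit charged now, bids $\alpha k+\E(\lambda_1-k)_+$. Place one such battery for each $k\in\{0,1/n,\dots,1\}$ on a feeder that takes the minimum of their bids. By the formula of Rockafellar and Uryasev~\cite{ru}, the feeder bids $\alpha\,\CVaR_\alpha(\lambda_1)$ to within $\alpha/n$ for every forecast. This is the forecast-dependent part of the bid in Corollary~\ref{cor:lq} at the threshold $\pi_1=\alpha$. Some coupling of devices is needed here, because the bid of a single device is affine in $\Lambda_1$ when $T=1$.

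\subsection{Testing a response to a spike warning}
Suppose that a constant price forecast for 24 stages is revised to include, in each stage, a spike of \$5{,}000/MWh with probability $0.1\%$. Then $d=5000(1-0.999^{24})\approx\$118.6$/MWh. A consumer who bids the $\CVaR_{0.05}$ of the stage price raises the bid by \$100/MWh and passes this test. One who bids $\CVaR_{0.01}$ raises it by \$500/MWh, which no aggregator in our model can do.

\subsection{Sensitivity to the horizon}
The table evaluates \eqref{eq:cvar} for $\alpha=0.05$, as a fraction of the price range.
\begin{center}
\begin{tabular}{lcccccc}
\hline
$T$ & 1 & 6 & 12 & 15 & 48 & 288\\
\hline
$\kappa=1/2$ & 0.238 & 0.130 & 0.033 & 0 & 0 & 0\\
$\kappa=1$ & 0.475 & 0.368 & 0.270 & 0.232 & 0.043 & $1.9\times10^{-7}$\\
\hline
\end{tabular}
\end{center}
With fifteen independent, identically distributed prices, an equally weighted mean--CVaR bid can be imitated to any accuracy. A monitor who wants to detect risk aversion therefore learns more from forecast changes confined to a few stages than from changes spread over a whole day.

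\section{Discussion and Conclusion}
For radial aggregators, one stopping inequality separates the bids that convex physical costs can explain from those they cannot. Over long horizons with lossless devices and identically distributed prices, prudent aggregators generate every continuous, risk-averse, cash-subadditive risk measure and no other continuous flat bid. This gives a precise sense in which prudence accounts for risk aversion, and the finite-horizon thresholds show where the account fails.

The results concern current bids. Later consumption is not matched, and it may distinguish two models with the same bids. The imitating aggregator may be large and may have stage-dependent parameters, so knowledge of the actual devices permits sharper tests. A violation rejects the whole model, including price-taking, the assumed forecast, and the absence of conversion losses and of future congestion. Characterizing bids under future congestion, or for one device at a fixed horizon, remains open.

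\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proof of Theorem \ref{thm:nec}}
\emph{Overview of the proof.} We express marginal values by a min--max formula that remains valid under hard limits (Lemmas~\ref{lem:pool} and~\ref{lem:rec}). We then solve the one-stage comparison problem (Lemma~\ref{lem:one}) and use backward induction. Right derivatives add under sums of convex functions whose domains meet. Opposite infinities occur only when the sum has a one-point domain, and their sum is then read as $+\infty$.

\begin{lemma}\emph{Pooling.}\label{lem:pool}
Let $f_1,f_2$ be closed, proper and convex, and suppose that $z\mapsto f_1(z)+f_2(y-z)$ has bounded level sets for every $y$. Then $f(y)=\min_z\{f_1(z)+f_2(y-z)\}$ is closed, proper and convex, and
\begin{equation}\label{eq:pool}
-f'_+(y)=\inf_{y_1+y_2=y}\max\{-f'_{1+}(y_1),\,-f'_{2+}(y_2)\}.
\end{equation}
\end{lemma}
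\begin{proof}
In terms of conjugates, the hypothesis says that $\sup\dom f_1^*>\inf\dom f_2^*$ and $\sup\dom f_2^*>\inf\dom f_1^*$. It implies that $f$ is closed and proper, that the minimum is attained, and that $f^*=f_1^*+f_2^*$ \cite[Corollary~9.2.2, Theorem~16.4]{rock}.

For real $s$, put $\xi_f(s)=(f^*)'_-(-s)$. Since $\partial f^*$ is the inverse of $\partial f$, we have $-f'_+(y)\le s$ exactly when $y\ge\xi_f(s)$. Also $\xi_f=\xi_{f_1}+\xi_{f_2}$, and the two strict inequalities exclude opposite infinities in this sum. Hence $-f'_+(y)\le s$ exactly when $y=y_1+y_2$ for some $y_i\ge\xi_{f_i}(s)$. This is \eqref{eq:pool}.
\end{proof}

For a device, write $w_t=-V'_{t+}$ and $\tilde w_t=-(C_t+V_t)'_+$.

\begin{lemma}\emph{Marginal value recursion.}\label{lem:rec}
For $t\ge1$,
\begin{equation}\label{eq:rec}
w_{t-1}(x)=A\,\E\,m_t(Ax,\lambda_t),\qquad
m_t(y,\lambda)=\inf_p\max\{\lambda+G'_{t-}(p),\ \tilde w_t(y+p)\}.
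\end{equation}
For fixed $y$, the function $m_t(y,\cdot)$ on $\mathbb R$ is either an infinite constant or finite, nondecreasing and $1$-Lipschitz. For a prudent device it is also convex.
\end{lemma}
\begin{proof}
Assume inductively that $V_t$ is closed, proper and convex. Apply Lemma~\ref{lem:pool} to $f_1(z)=G_t(-z)-\lambda z$ and $f_2=C_t+V_t$. The growth assumption gives bounded level sets, because $V_t$ has an affine minorant. The resulting minimum has right derivative $-m_t(y,\lambda)$ in $y$.

The domain of this minimum does not depend on $\lambda$, and on that domain it is finite and concave in $\lambda$. In particular, for $\lambda\in[0,1]$ it is bounded below by the smaller of its values at $0$ and $1$. So $V_{t-1}$ is proper and convex, and it is closed by Fatou's lemma. Monotone convergence of difference quotients gives \eqref{eq:rec}.

The formula shows that $m_t(y,\lambda)\le m_t(y,\lambda+c)\le m_t(y,\lambda)+c$ for $c\ge0$, which proves the second claim. For a prudent device, the domain of every $V_t$ is unbounded above, so no marginal value is $-\infty$. If $w_t$ is convex, the maximum in \eqref{eq:rec} is jointly convex in $(y,\lambda,p)$. Then $m_t$ is jointly convex and $w_{t-1}$ is convex. This induction starts from $w_T=0$.
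\end{proof}

\begin{lemma}\emph{One-stage comparison.}\label{lem:one}
Let $X,Y$ be bounded nondecreasing functions on $(0,1)$, and let $I(\ell)=\int_0^1[\ell(X)-\ell(Y)]\,du$.
\begin{enumerate}
\item[(i)] The maximum of $I$ over nondecreasing $1$-Lipschitz functions $\ell$ is $\int_0^1(X-Y)_+\,du$.
\item[(ii)] The maximum over those $\ell$ that are also convex is $\max_v\int_v^1(X-Y)\,du$. It is attained by $\ell(y)=(y-k)_+$ for some $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The upper bound holds pointwise. For attainment, write
\[
I(\ell)=\int\ell'(y)\,\big(|\{X>y\}|-|\{Y>y\}|\big)\,dy,
\]
where $|\cdot|$ is Lebesgue measure. Let $\ell'$ be the indicator of the set where the difference is positive. The sets $\{X>y\}$ and $\{Y>y\}$ are nested, so the positive part of the difference is $|\{Y\le y<X\}|$. Its integral over $y$ is $\int(X-Y)_+\,du$.

(ii) Convexity gives $I(\ell)\le\int\ell'_+(X)(X-Y)\,du$. The weight $\ell'_+(X(u))$ is nondecreasing with values in $[0,1]$, so it is almost everywhere a mixture of indicators of intervals $(v,1)$. This gives the upper bound. For a maximizing $v$, take $k=Y(v)$, using a one-sided limit if $v$ is an endpoint. Then $\int_0^1(Y-k)_+=\int_v^1(Y-k)$ and $\int_0^1(X-k)_+\ge\int_v^1(X-k)$, so the bound is attained.
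\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Superscripts indicate the forecast. For one device, we show that $w_t^\Lambda\le w_t^\Gamma+\Delta_t$. This is clear for $t=T$. If it holds at $t$, it also holds for $\tilde w_t$, and \eqref{eq:rec} gives
\[
m_t^\Lambda(y,\lambda)\le\Delta_t+m_t^\Gamma(y,\lambda-\Delta_t).
\]
If $\ell=m_t^\Gamma(y,\cdot)$ is infinite, the induction step is immediate. Otherwise apply Lemma~\ref{lem:one} with $X=\Lambda_t^{-1}-\Delta_t$ and $Y=\Gamma_t^{-1}$, using part (ii) for a prudent device:
\[
\E_{\Lambda_t}m_t^\Lambda(y,\lambda_t)\le\E_{\Gamma_t}m_t^\Gamma(y,\lambda_t)+\Delta_t+\max_B\int_B(Z_t-\Delta_t)\,du.
\]
Multiplying by $A$ completes the step. The added terms are nonnegative, so a smaller retention factor also works.

Adding a convex cost that does not depend on the forecast preserves the inequality, and so does a fixed load. Hence the bid of each device satisfies it. The cost of each subtree grows faster than linearly, so Lemma~\ref{lem:pool} applies at every node, and \eqref{eq:pool} preserves the inequality as well. Induction from the leaves to the root proves the theorem.
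\end{proof}

\section{Proof of Theorem \ref{thm:main}, Corollary \ref{cor:data} and the remarks}
\emph{Overview of the proof.} Call an aggregator a \emph{block} of size $r$ if its feasible purchases form $[0,r]$ and its bid is a constant $b(\Lambda)$ on $[0,r)$. By Theorem~\ref{thm:nec}, this constant is $1$-Lipschitz in $W$. A block can be rescaled to any size without changing its bid: replace each cost $f$ by $rf(\cdot/r)$, and multiply loads and initial states by $r$. We construct single-device blocks (Lemma~\ref{lem:unit}), tune them to two forecasts (Lemma~\ref{lem:two}), and combine them (Lemma~\ref{lem:gate}).

Call $\ell$ a \emph{staircase} if
\[
\ell(y)=\min_{1\le j\le N}\{h_j+(y-z_j)_+\},\qquad z_1>\dots>z_N,\qquad 0\le h_j-h_{j+1}\le z_j-z_{j+1}.
\]
Then $\ell(z_j)=h_j$. So any nondecreasing $1$-Lipschitz function agrees with some staircase on a given finite set.

\begin{lemma}\emph{Devices with a scalar recursion.}\label{lem:unit}
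For any staircases $\ell_1,\dots,\ell_T$ and any $k_0\in\mathbb R$, some single device is a block of size one with bid $k_0+\omega_0(\Lambda)$, where
\begin{equation}\label{eq:omega}
\omega_T=0,\qquad\omega_{t-1}=A\big[\omega_t+\E_{\Lambda_t}\ell_t(\lambda_t-\omega_t)\big].
\end{equation}
If $\ell_t(y)=(y-k_t)_+$ for every $t$, the device is prudent.
\end{lemma}
\begin{proof}
Take $x_{-1}=0$, $C_0=0$, and $G_0(p)=-k_0p$ with domain $[0,1]$. Let $R_0=1$. At stage $t\ge1$, let $N,h_j,z_j$ describe $\ell_t$, and put $\delta=AR_{t-1}$ and $R_t=N\delta$. Define piecewise linear costs as follows.
\begin{itemize}
\item $C_t$ has domain $[0,\infty)$ and slope $-h_j$ on $[(j-1)\delta,j\delta]$. Its last piece extends to $+\infty$.
\item $G_t$ has domain $(-\infty,(N-1)\delta]$ and slope $h_j-z_j$ on $[(j-2)\delta,(j-1)\delta]$. Its first piece extends to $-\infty$.
\end{itemize}
The staircase conditions make both costs convex, and the feasible actions from each state are bounded.

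We claim that $w_t=\omega_t$ on $[0,R_t)$. This is clear for $t=T$. Suppose it holds at $t$, and let $y\in[0,\delta)$. The maximum in \eqref{eq:rec} is $+\infty$ if $y+p<0$ or $p>(N-1)\delta$. Otherwise $y+p\in[(j-1)\delta,j\delta)$ for some $j\le N$, and $\tilde w_t(y+p)=\omega_t+h_j$. For given $j$, the best choice is the smallest $p$, namely $(j-1)\delta-y$. This lies in $((j-2)\delta,(j-1)\delta]$, so $G'_{t-}(p)=h_j-z_j$. Therefore
\[
m_t(y,\lambda)=\min_j\max\{\lambda+h_j-z_j,\ \omega_t+h_j\}=\omega_t+\ell_t(\lambda-\omega_t).
\]
Since $x\in[0,R_{t-1})$ gives $Ax\in[0,\delta)$, the claim holds at $t-1$.

For $\ell_t(y)=(y-k_t)_+$, we have $N=1$ and $h_1=0$. Then $C_t$ is the constraint $x\ge0$, and $G_t(p)=-k_tp$ on $p\le0$. These costs are prudent.
\end{proof}

In the rest of this appendix, the prudent case is obtained by reading $d^\pr$ for $d$.

\begin{lemma}\emph{Attaining the distance.}\label{lem:two}
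For finitely supported forecasts $\Lambda,\Gamma$ and any $s\in\mathbb R$, some single-device block has $b(\Lambda)=s$ and $b(\Gamma)=s-d(\Lambda,\Gamma)$. For arbitrary forecasts and $\epsilon>0$, some single-device block has $b(\Lambda)=s$ and $b(\Gamma)\le s-d(\Lambda,\Gamma)+\epsilon$.
\end{lemma}
\begin{proof}
Choose the functions in \eqref{eq:omega} backward in time. Suppose $\omega_t(\Lambda)-\omega_t(\Gamma)=\Delta_t$, and put
\[
X=\Lambda_t^{-1}-\omega_t(\Lambda),\qquad Y=\Gamma_t^{-1}-\omega_t(\Gamma).
\]
Then $X-Y=Z_t-\Delta_t$. Take the maximizer in Lemma~\ref{lem:one}. In case (i), replace it by a staircase that agrees with it on the finitely many values of $X$ and $Y$. With this $\ell_t$, equations \eqref{eq:omega} and \eqref{eq:delta} give $\omega_{t-1}(\Lambda)-\omega_{t-1}(\Gamma)=\Delta_{t-1}$. Finally, choose $k_0$ so that $b(\Lambda)=s$.

For arbitrary forecasts, apply this construction to nearby finitely supported ones and adjust $k_0$. The error is small because $d$ is continuous and all block bids are $1$-Lipschitz.
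\end{proof}

\begin{lemma}\emph{Minima and maxima.}\label{lem:gate}
Given blocks of size one with bids $b_1,\dots,b_n$, there are blocks made of the same devices with bids $\max_ib_i$ and $\min_ib_i$.
\end{lemma}
\begin{proof}
Attach the blocks to one node. They fill in decreasing order of their bids, so the pooled bid on $[r-1,r)$ is the $r$th largest $b_i$. Limiting the inflow to one gives the maximum. Adding a fixed injection of $n-1$ and forbidding negative net inflow gives the minimum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eta\ge0$ be the right side of \eqref{eq:main}. If an aggregator has uniform error $\eta'$, Theorem~\ref{thm:nec} gives $\beta(P|\Lambda)-\beta(P|\Gamma)\le d(\Lambda,\Gamma)+2\eta'$ for $P<1$. By continuity this extends to $P=1$. Hence $e(\beta)\ge\eta$.

For the converse, fix $\epsilon>0$ and $P$, and write $f=\beta(P|\cdot)$. By compactness, choose $\Lambda^1,\dots,\Lambda^n\in\mathcal L$ so that every $\Lambda\in\mathcal L$ has some $k$ with $W(\Lambda,\Lambda^k)\le\epsilon$ and $|f(\Lambda)-f(\Lambda^k)|\le\epsilon$. Lemma~\ref{lem:two} and the definition of $\eta$ give blocks $b_{ij}$ with
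\[
b_{ij}(\Lambda^i)=f(\Lambda^i)-\eta,\qquad
b_{ij}(\Lambda^j)\le f(\Lambda^i)-\eta-d(\Lambda^i,\Lambda^j)+\epsilon\le f(\Lambda^j)+\eta+\epsilon.
\]
By Lemma~\ref{lem:gate}, $b=\max_i\min_jb_{ij}$ is the bid of a block. For each $k$,
\[
f(\Lambda^k)-\eta=\min_jb_{kj}(\Lambda^k)\le b(\Lambda^k)\le\max_ib_{ik}(\Lambda^k)\le f(\Lambda^k)+\eta+\epsilon.
\]
Since $b$ is $1$-Lipschitz, $|b-f|\le\eta+3\epsilon$ on $\mathcal L$.

Now choose $M$ so that $\beta$ varies by at most $\epsilon$ when $P$ varies by at most $1/M$. Build such a block, of size $1/M$, for each $P=r/M$ with $r=1,\dots,M$, and pool these blocks. On $[(r-1)/M,r/M)$ the pooled bid is the $r$th largest block bid. The numbers $\beta(r/M|\Lambda)$ are already in decreasing order, and sorting does not increase sup-norm distance. The total error is therefore at most $\eta+4\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:data}]
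If $P^k>P^l$ and both purchases are optimal, then
\[
\lambda_0^k\le b(P^l|\Lambda^k)\le b(P^l|\Lambda^l)+d(\Lambda^k,\Lambda^l)\le\lambda_0^l+d(\Lambda^k,\Lambda^l).
\]
Conversely, assume \eqref{eq:test}. For each pair with $P^k>P^l$, Lemma~\ref{lem:two} gives a block with $b_{kl}(\Lambda^k)=\lambda_0^k$ and $b_{kl}(\Lambda^l)\le\lambda_0^l$. Let $Q_0<\dots<Q_r$ be the distinct observed purchases. Take a fixed load $Q_0$ and, for $i=1,\dots,r$, a block of size $Q_i-Q_{i-1}$ with bid
\[
\max_{k:\,P^k\ge Q_i}\ \min_{l:\,P^l<Q_i}b_{kl}.
\]
In observation $k$, this bid is at least $\lambda_0^k$ if $P^k\ge Q_i$, and at most $\lambda_0^k$ otherwise. So $P^k$ is optimal. If the inequalities in \eqref{eq:test} are strict, adding a small constant to every $b_{kl}$ makes all these comparisons strict.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:barrier}]
The prudent devices of Lemma~\ref{lem:unit} have $\omega_{t-1}=A\,\E\max\{\omega_t,\lambda_t-k_t\}$. We show by backward induction that, for all $R>0$ and $\epsilon\in(0,1)$, quadratic and log-barrier costs in stages $t+1,\dots,T$ can achieve $|w_t(x)-\omega_t|\le\epsilon$ for $|x|\le R$ and all forecasts. This is trivial for $t=T$.

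For the step, put $a=\epsilon/R$ and $G_t(p)=ap^2/2$. Choose $L\ge1+\max\{1-k_t,\sup_\Lambda\omega_t\}$. Let $C_t$ be the log barrier of the interval $(-k_t/a,L/a)$, with a weight so small that $|C_t'|\le\epsilon$ on $[(\epsilon-k_t)/a,(L-\epsilon)/a]$. By induction, choose the later costs so that $|w_t-\omega_t|\le\epsilon$ on the whole interval.

Let $|y|\le R$ and write $z=a(y+p)$, so that $|G_t'(p)-z|\le\epsilon$. Put $\mu=\max\{\omega_t,\lambda-k_t\}$. The maximum in \eqref{eq:rec} is infinite for $z\le-k_t$. For $-k_t<z\le L-\epsilon$, its two terms are at least $\lambda-k_t-\epsilon$ and $\omega_t-2\epsilon$. For larger $z$, its first term is at least $L-2\epsilon\ge\mu-2\epsilon$. At $z=\epsilon-k_t$, the maximum is at most $\mu+2\epsilon$. Hence $|m_t-\mu|\le2\epsilon$, which completes the step because $\epsilon$ is arbitrary.

By \eqref{eq:pool}, changing every device bid by at most $\epsilon$ changes the aggregate bid by at most $\epsilon$.
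\end{proof}

\begin{proof}[Proof of Remark \ref{rem:tree}]
Formula \eqref{eq:rec} holds at each node with conditional expectations. It gives the bound of Theorem~\ref{thm:nec} with $\Delta_{t-1}=A\,\E_{t-1}\max\{\lambda_t-\lambda_t',\Delta_t\}$, which is the recursion of the stated stopping problem. For an optimal $\tau$, consider a device that must empty at $\tau$ and must otherwise be idle after stage $0$. It bids $k_0+\E[A^\tau\lambda_\tau\mathbf 1\{\tau\le T\}]$, so it attains the distance. It replaces Lemma~\ref{lem:two} in the proof of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:mesh}]
Take three blocks of size one with purchases $P_1,P_2,P_3$. Impose $P_1+P_2=P_2+P_3=1$, and add a fixed injection of one. The result is a block with bid $b_1-b_2+b_3$. Constants are block bids, so iteration gives $Nb+c$ for every block bid $b$, integer $N$ and real $c$.

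If $\Lambda\ne\Gamma$, then \eqref{eq:stop} gives $d(\Lambda,\Gamma)+d(\Gamma,\Lambda)>0$. By Lemma~\ref{lem:two}, some block has $b(\Lambda)\ne b(\Gamma)$. We can therefore prescribe the bid at $\Lambda$ and make it arbitrarily low at $\Gamma$. The proof of Theorem~\ref{thm:main} now works with $\eta=0$, except that the bids need not be $1$-Lipschitz, so the finite sets must be chosen differently. For each $\Lambda$, continuity and compactness give a finite minimum of bids that equals $f$ at $\Lambda$ and is below $f+\epsilon$ everywhere. By compactness again, a finite maximum of these minima exceeds $f-\epsilon$ everywhere.
\end{proof}

\section{Proof of Corollaries \ref{cor:lq} and \ref{cor:cvar}}
\begin{proof}[Proof of Corollary \ref{cor:lq}]
We first compute the bid. Let $\E^\sigma$ denote expectation when the prices are $\Lambda_t^{-1}(U_t)$ and the $U_t$ are independent with density $\sigma$. The rearrangement inequality gives $\rho_\sigma(f(\lambda_t))\ge\E^\sigma f(\lambda_t)$, with equality if $f$ is nondecreasing. Applying this stage by stage, the nested risk of any policy is at least its $\E^\sigma$-cost. Equality holds if the total cost is nondecreasing in each price.

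The $\E^\sigma$-optimal policy is affine in the prices, with coefficients bounded uniformly over all forecasts and all $P\in[-1,2]$. Its total cost is $D\sum_{t\ge1}\lambda_t$ plus a quadratic polynomial in the prices with bounded coefficients. For large $D$, this cost is nondecreasing on $[0,1]^T$. So the risk-averse value equals the $\E^\sigma$-value for these $P$.

By \eqref{eq:rec} and \eqref{eq:pi}, the latter has $w_t(x)=\nu_t-A^2a_{\rm p}\pi_{t+1}x$, where
\[
m_t(y,\lambda)=\pi_t\lambda+(1-\pi_t)\nu_t-a_{\rm p}\pi_ty,\qquad
\nu_{t-1}=A\big[\pi_t\rho_\sigma(\Lambda_t)+(1-\pi_t)\nu_t\big],\qquad \nu_T=0.
\]
Thus $\beta(P|\Lambda)=\nu_0(\Lambda)-(a_{\rm p}+a_{\rm c}+A^2a_{\rm p}\pi_1)P$. The optimal action is $(m_t-\lambda_t)/a_{\rm p}$, whose slope in $y$ is $-\pi_t$. The recursion \eqref{eq:pi} is monotone, so $\pi_1\ge\dots\ge\pi_T$.

Suppose $\pi_1\bar\sigma\le1$. Then each $\pi_t\sigma$ is almost everywhere a mixture of indicators of intervals $(u,1)$. Use the prudent version of \eqref{eq:delta}. If $\nu_t(\Lambda)-\nu_t(\Gamma)\le\Delta_t$, then
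\[
\nu_{t-1}(\Lambda)-\nu_{t-1}(\Gamma)\le A\Big[\Delta_t+\int_0^1\pi_t\sigma(u)\big(Z_t(u)-\Delta_t\big)\,du\Big]\le\Delta_{t-1}.
\]
Theorem~\ref{thm:main} gives $e^\pr(\beta)=0$, and hence $e(\beta)=0$.

Suppose $\pi_1\bar\sigma>1$. Let every price be zero under $\Gamma$, and let $\Lambda$ differ only in that $\lambda_1=1$ with probability $\epsilon$. Then $d(\Lambda,\Gamma)=A\epsilon$. The bid rises by $A\pi_1\int_{1-\epsilon}^1\sigma\,du$, which is larger for small $\epsilon$. So $e(\beta)>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cvar}]
Write $\beta_\kappa$ for the target, and put $\kappa_T=1-(1-\alpha)^{T-1}$. In \eqref{eq:stop}, take $B_t=(1-\alpha,1)$ for $t<T$ and $B_T=(0,1)$. For distributions $F,H$, this rule has value $\beta_{\kappa_T}(F)-\beta_{\kappa_T}(H)$. Stopping at once has value $\beta_0(F)-\beta_0(H)$. Both values are at most $d^\pr$, and so is any convex combination. Hence $e_T^\pr(\beta_\kappa)=0$ for $\kappa\le\kappa_T$.

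Let $\kappa>\kappa_T$. For prices in $[0,1]$ we have $0\le\CVaR_\alpha-\E\le1-\alpha$. So $\beta_\kappa$ violates the prudent inequality by at most $(1-\alpha)(\kappa-\kappa_T)$. Now let $F$ be Bernoulli with mean $\alpha$, and let $H$ be the point mass at zero. Then $d=1-(1-\alpha)^T$, while $\beta_\kappa(F)-\beta_\kappa(H)=1-(1-\kappa)(1-\alpha)$. The violation of the general inequality is exactly $(1-\alpha)(\kappa-\kappa_T)$. Theorem~\ref{thm:main} gives \eqref{eq:cvar}.
\end{proof}

\section{Proof of Theorem \ref{thm:long}}
\emph{Overview of the proof.} We identify the limits of the two distances, which gives (a) and (b). We then show that one device approximates a minimum of shortfall risk measures (Lemma~\ref{lem:ceil}), which gives (c).

\begin{proof}[Proof of (a) and (b)]
Let $Z=F^{-1}-H^{-1}$. The map $c\mapsto c+\max_B\int_B(Z-c)\,du$ is continuous, nondecreasing and at least $c$. Its iterates from zero therefore increase to its least nonnegative fixed point. So the two distances increase to
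\begin{align*}
d_\infty(F,H)&=\min\{c\ge0:\ Z\le c\ \text{a.e.}\},\\
d_\infty^\pr(F,H)&=\min\Big\{c\ge0:\ \int_v^1(Z-c)\,du\le0\ \text{for all }v\Big\}.
\end{align*}
These are the least $c\ge0$ for which $H$, shifted by $c$, dominates $F$ in the usual stochastic order and in the increasing convex order, respectively \cite[Chapters~1 and~4]{shaked}.

For a decreasing sequence of continuous functions on a compact set, the maxima converge to the maximum of the limit. By Theorem~\ref{thm:main}, $e_T(\beta)\to0$ if and only if
\begin{equation}\label{eq:inf}
\beta(F)-\beta(H)\le d_\infty(F,H)\quad\text{for all }F,H.
\end{equation}
Every monotone, cash-subadditive functional satisfies \eqref{eq:inf}. Conversely, assume \eqref{eq:inf}. For any bounded law $F$, define $\rho(F)=\inf_H\{\beta(H)+d_\infty(F,H)\}$, where $H$ ranges over laws on $[0,1]$. This functional is finite, monotone and cash-subadditive, and it extends $\beta$. The same argument with $d_\infty^\pr$ proves (b).
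\end{proof}

Call $\ell:\mathbb R\to\mathbb R$ a \emph{loss} if its difference quotients lie between two positive constants. Its \emph{shortfall} $\theta_\ell(F)$ is the unique root $\theta$ of $\E_F\,\ell(\lambda-\theta)=0$. It is bounded and continuous in $F$.

\begin{lemma}\emph{A device with successive ceilings.}\label{lem:ceil}
Let $\theta_1,\dots,\theta_J$ be the shortfalls of losses $\ell_1,\dots,\ell_J$, let $\bar w\in\mathbb R$, and let $\epsilon>0$. For all large $n$, some device with $A=1$ and $T=nJ$ satisfies
\[
\big|b(P|F)-\min\{\bar w,\theta_1(F),\dots,\theta_J(F)\}\big|\le2\epsilon\quad\text{for all }P\in[0,1)\text{ and all }F.
\]
\end{lemma}
\begin{proof}
Choose positive numbers $N_1,\dots,N_J$ successively so that $\psi_1=N_1\ell_1$ and $\psi_j=N_j\ell_j-N_{j-1}\ell_{j-1}$ all have slope at least one. Divide the horizon into $J$ phases of $n$ stages. In phase $j$, use the action cost with derivative $G_t'(p)=-\psi_j^{-1}(-p)$. Choose $M>0$ with $\bar w-M\le\theta_j(F)$ for all $j$ and $F$. Charge the state cost $Mx_+$ at the end of each phase and nothing at other stages. Pay $\bar w$ per unit of final state, which amounts to starting \eqref{eq:rec} from $w_T=\bar w$. At stage $0$, take $x_{-1}=0$ and impose only $0\le p_0\le1$, so that $b(P|F)=w_0(P)$. By \eqref{eq:rec}, $\tilde w_t\le w_t\le\bar w$ at every stage.

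Fix $s\in\mathbb R$. In phase $j$, the action $p^*=-\psi_j(\lambda-s)$ satisfies $\lambda+G_t'(p^*)=s$. One term in \eqref{eq:rec} is nondecreasing in $p$ and the other is nonincreasing. So $m_t(y,\lambda)$ lies between $s$ and $\tilde w_t(y+p^*)$. Let $X_t$ be the state reached from $X_0=P$ by always taking the action $p^*$. Jensen's inequality gives
\begin{equation}\label{eq:sub}
\E\big(w_{t-1}(X_{t-1})-s\big)_\pm\le\E\big(\tilde w_t(X_t)-s\big)_\pm
\end{equation}
for both the positive and the negative part.

At the end of phase $j$, the mean of $X_{nj}$ is $P-nN_j\E\ell_j(\lambda-s)$. Its variance is $O(n)$, uniformly in $s$ and $F$. The function $N_j\ell_j$ has slope at least one. By Chebyshev's inequality, uniformly in $P$ and $F$,
\[
s\ge\theta_j+\epsilon\ \Rightarrow\ \Pr(X_{nj}<0)=O(1/n),\qquad
s\le\theta_j-\epsilon\ \Rightarrow\ \Pr(X_{nj}\ge0)=O(1/n).
\]

For the upper bound, take $s=\theta_j+\epsilon$. On the event $X_{nj}\ge0$ we have $\tilde w_{nj}(X_{nj})\le\bar w-M\le s$. Iterating \eqref{eq:sub} up to stage $nj$ gives $(w_0(P)-s)_+\le M\Pr(X_{nj}<0)=O(1/n)$. We also know that $w_0\le\bar w$.

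For the lower bound, take $s=\min\{\bar w,\theta_1,\dots,\theta_J\}-\epsilon$. The difference $w_t(X_t)-\tilde w_t(X_t)$ is $M\mathbf 1\{X_t\ge0\}$ at phase ends and zero otherwise, and $w_T\ge s$. Iterating \eqref{eq:sub} up to $T$ gives $(s-w_0(P))_+\le M\sum_j\Pr(X_{nj}\ge0)=O(1/n)$.
\end{proof}

\begin{proof}[Proof of (c)]
Assume \eqref{eq:inf} and fix $\epsilon>0$. For any $F,H$, we find a constant or a shortfall $\theta$ with
\[
\theta(F)=\beta(F),\qquad\theta(H)\le\beta(H)+\epsilon.
\]
Put $c=\beta(F)-\beta(H)-\epsilon$. If $c\le0$, the constant $\beta(F)$ works. Otherwise $0<c<d_\infty(F,H)$. Then $X=F^{-1}-\beta(F)$ exceeds $Y=H^{-1}-\beta(H)-\epsilon$ on a set of positive measure. Lemma~\ref{lem:one}(i) gives a nondecreasing Lipschitz $\ell$ with $\int\ell(X)>\int\ell(Y)$. Adding a small positive linear term and a constant turns it into a loss with $\int\ell(X)=0>\int\ell(Y)$. Its shortfall works.

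Fix $F$. By compactness in $H$, a finite minimum $g_F$ of these functions satisfies $g_F(F)=\beta(F)$ and $g_F\le\beta+2\epsilon$ everywhere. By compactness in $F$, a finite maximum of the $g_F$ is within $2\epsilon$ of $\beta$. Adding large redundant terms, we may assume that each of these minima contains one constant and the same number of shortfalls. Lemma~\ref{lem:ceil} approximates each minimum by one device, on a common horizon. By \eqref{eq:pool}, the bid of the uncoupled fleet on $[0,1)$ is within $4\epsilon$ of $\beta$.

Finally, let $\beta=\rho_\sigma$. Mixing it with a small multiple of the mean changes it by an arbitrarily small amount, so we may assume that $\sigma$ is bounded away from zero. Given $F$, define a convex loss by $\ell'(y)=\sigma\big(F(y+\beta(F))\big)$ and $\E_F\,\ell(\lambda-\beta(F))=0$, where $F(\cdot)$ is the distribution function. Then $\sigma(u)$ is a subgradient of $\ell$ at $F^{-1}(u)-\beta(F)$. For every $H$,
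\[
\E_H\,\ell(\lambda-\beta(H))\ge\int_0^1\sigma(u)\big[H^{-1}(u)-\beta(H)-F^{-1}(u)+\beta(F)\big]\,du=0.
\]
Hence $\theta_\ell\ge\beta$ everywhere, with equality at $F$. By compactness, a finite minimum of such shortfalls approximates $\beta$ uniformly. Lemma~\ref{lem:ceil}, with $\bar w$ large, supplies the single device.
\end{proof}

\end{document}
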